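# Why is the two-scenario forest system TDI? A short proof from the greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letournel, Lisser and Schulz showed that the rank constraints of the two stage maximum weight forest problem are totally dual integral (TDI) when there are two scenarios. We give a short, self-contained proof, valid for every graph and any number of first stage edges. A known auction rule splits the first stage weights, up to a small error, so that the two greedy forests agree on the first stage. A single rounding removes the error, and the level sets of the rounded weights form an integer optimal dual solution. Weak duality is the only result from linear programming needed for this. We also give an example on four vertices where the system is not TDI for any number of scenarios above two.

## 1 Introduction and notation

Let $G=(V,E)$ be a graph. For $S\subseteq E$, the rank $r(S)$ is the largest size of a forest contained in $S$. For a vector $w$ we write $w(S)=\sum_{e\in S}w(e)$. The edges are partitioned into a first stage $X$ of size $n$ and a second stage $Y$ of size $q$. One selects a subset of $X$ and, in each of $K$ scenarios, extends it to a forest with edges of $Y$.

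An edge $e\in X$ has weight $c(e)$. An edge $e\in Y$ has weight $d_k(e)$ in scenario $k$, where the probability of the scenario is included in $d_k$ as a factor. Weights may have either sign. The objective is to maximize

$$\sum_{e\in X}c(e)x(e)+\sum_{k=1}^K\sum_{e\in Y}d_k(e)z_k(e) \tag{1}$$

over the integer solutions of

$$\begin{cases} x(S\cap X)+z_k(S\cap Y)\le r(S), & S\subseteq E,\quad k=1,\dots,K,\\ x\ge 0,\quad z_k\ge 0, & k=1,\dots,K.\end{cases} \tag{2}$$

We call the optimum $z_{IP}$. The constraints for singletons bound every variable by 1.

The main theorem of Letournel, Lisser and Schulz [11, Theorem 4.4] says that for $K=2$ the system (2) is TDI and has no integrality gap. They look for a split of $c$ between the scenarios under which the greedy algorithm selects the same first stage edges in both. To find it, they prove that certain thresholds are continuous and, by induction on $n$, intersect regions bounded by hypersurfaces.

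The theorem also follows from Edmonds' theorem on weighted matroid intersection [3]. Take two copies $Y_1,Y_2$ of $Y$, and let the $k$-th matroid be graphic on $X\cup Y_k$ and free on the other copy. This reduction leaves all the work to Edmonds' theorem. Its standard proof [12, Chapter 41] uncrosses an optimal dual solution into two chains and shows that their matrix is totally unimodular. Primal integrality then comes from the theorem of Edmonds and Giles [5]. Frank's weight splitting algorithm [6] uses augmenting paths, and his short proof [7] rests on the unweighted matroid intersection theorem. The proof below uses none of these tools, nor strong duality. It consists of one loop and one rounding, which together construct integer optima for the primal and the dual.

The ingredients have earlier sources. Splitting the weights is the idea of [6] and [11], and dual solutions made of level sets go back to Edmonds [4]. The loop adapts the auction of Fujishige and Zhang [8] and of Shigeno and Iwata [13]. Its alternating rule and a form of its invariant appear in Blikstad and Tu [2, Algorithm 1 and Claim 3.1]. Related processes are those of Kelso and Crawford [10] and of Huang and Kobayashi [9]. Rounding all coordinates with a common shift is a standard device; see [1]. The closest precedent for its use here is [2, Lemma 3.3], where a sparsely occupied level gives an approximate dual solution of the unweighted problem. Our contribution is the observation that one shift turns the output of the weighted auction into an *exact integer* dual optimum, so that the auction alone proves total dual integrality. We do not know of an earlier proof along these lines.

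Section 2 records two properties of the greedy algorithm. Section 3 states the dual problem and constructs the approximate split. Section 4 proves the theorem for two scenarios. Section 5 shows that it fails for more, using a smaller version of the example in [11].

## 2 The deterministic case and the greedy forest

A set $S$ *spans* an edge $e$ if $r(S\cup\{e\})=r(S)$, that is, if the ends of $e$ are connected in $(V,S)$. Every superset of $S$ then spans $e$ too. We fix a numbering of $E$, which is used to break all ties.

**Definition 2.1.** *Given $w\in\mathbb R^E$, list the edges by decreasing weight. The greedy forest $F(w)$ consists of the edges of positive weight that are not spanned by their predecessors in the list.*

**Lemma 2.2.**

*(a) $F(w)$ is a forest, and $|F(w)\cap S|=r(S)$ for every level set $S=\{e: w(e)\ge t\}$ with $t>0$.*

*(b) If the weight of one edge $e$ is raised, no edge other than $e$ enters $F(w)$. If it is lowered, no edge other than $e$ leaves $F(w)$.*

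*Proof.* (a) The last listed edge of a cycle is spanned by its predecessors, so $F(w)$ contains no cycle. The set $S$ is an initial segment of the list. As we read this segment, the rank grows by one at each edge of $F(w)$ and is unchanged at the other edges.

(b) Raising $w(e)$ can only enlarge the set of predecessors of another edge. Lowering $w(e)$ can only shrink it. □

## 3 The two stage problem

### 3.1 Relaxation and dual

Let $z_{LP}$ be the maximum of (1) over all real solutions of (2). The dual problem is

$$z_{LD}=\min\sum_{k=1}^K\sum_{S\subseteq E}r(S)\,y_{S,k}\quad\text{subject to}\quad
\begin{cases}\displaystyle\sum_{k=1}^K\sum_{S\ni e}y_{S,k}\ge c(e), & e\in X,\\[2mm] \displaystyle\sum_{S\ni e}y_{S,k}\ge d_k(e), & e\in Y,\ k=1,\dots,K,\\[2mm] y\ge0.\end{cases} \tag{3}$$

Weak duality gives $z_{IP}\le z_{LP}\le z_{LD}$. The system (2) is *TDI* if (3) has an integer optimal solution whenever $c,d_1,\dots,d_K$ are integer vectors.

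### 3.2 An approximate split of the first stage weights

**Lemma 3.1.** *Let $K=2$ and $\varepsilon>0$. There are $w_1,w_2\in\mathbb R^E$ such that*

$$w_k=d_k\ \text{ on }Y,\qquad c\le w_1+w_2\le c+\varepsilon\ \text{ on }X,\qquad F(w_1)\cap X=F(w_2)\cap X.$$

*Proof.* Put $w_k=d_k$ on $Y$, and start with $w_1=0$ and $w_2=c$ on $X$. Write $F_k$ for the current forest $F(w_k)$. Initially $F_1\cap X$ is empty, so

$$F_1\cap X\subseteq F_2\cap X. \tag{4}$$

As long as some $e\in X$ lies in $F_2\setminus F_1$, choose one such edge and make one move:

- if $w_1(e)+w_2(e)=c(e)$, raise $w_1(e)$ by $\varepsilon$;
- otherwise, lower $w_2(e)$ by $\varepsilon$.

Thus $w_1(e)+w_2(e)$ alternates between $c(e)$ and $c(e)+\varepsilon$.

Both moves preserve (4), by Lemma 2.2(b). In the first, only $e$ can enter $F_1$, while $F_2$ is unchanged and contains $e$. In the second, only $e$ can leave $F_2$, while $F_1$ is unchanged and does not contain $e$.

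A move at $e$ requires $w_2(e)>0$, and every second move at $e$ lowers $w_2(e)$ by $\varepsilon$. So the process stops, and (4) is then an equality. □

## 4 The case of two scenarios

**Theorem 4.1.** *Let $K=2$. For every graph, every partition $E=X\cup Y$ and all integer weights $c,d_1,d_2$, the values $z_{IP}$, $z_{LP}$ and $z_{LD}$ are the same integer, and (3) has an integer optimal solution. In particular, the system (2) is TDI.*

*Proof.* Take $w_1,w_2$ from Lemma 3.1 with $\varepsilon=1/(n+1)$. Put $F_k=F(w_k)$ and $I=F_1\cap X=F_2\cap X$.

*Rounding.* Choose $\theta_1\in(0,1)$ so that the fractional part of $w_1(e)+\theta_1$ exceeds $\varepsilon$ for every $e\in X$. This is possible because each edge excludes a set of length $\varepsilon$, and $n\varepsilon<1$. Put $\theta_2=1-\theta_1$ and

$$u_k(e)=\lfloor w_k(e)+\theta_k\rfloor,\qquad e\in E,\quad k=1,2.$$

For $e\in X$, the two numbers being rounded have their sum in $[c(e)+1,\ c(e)+1+\varepsilon]$. Rounding lowers this sum by more than $\varepsilon$ and by less than 2. The integer $u_1(e)+u_2(e)$ therefore lies strictly between $c(e)-1$ and $c(e)+1$. On $Y$, the weights $w_k=d_k$ are already integers. Hence

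$$u_1+u_2=c\ \text{ on }X,\qquad u_k=d_k\ \text{ on }Y. \tag{5}$$

*The dual solution.* For integers $j\ge1$, consider the level sets

$$S_{k,j}=\{e: u_k(e)\ge j\}=\{e: w_k(e)\ge j-\theta_k\}.$$

For $S\neq\emptyset$ let $y_{S,k}$ be the number of $j$ with $S_{k,j}=S$, and let $y_{\emptyset,k}=0$. An edge $e$ lies in $S_{k,j}$ for exactly $\max(u_k(e),0)$ values of $j$. By (5), the integer vector $y$ is feasible for (3).

Lemma 2.2(a) applies to each $S_{k,j}$, since $j-\theta_k>0$. Also $u_k\ge0$ on $F_k$, since $w_k>0$ there. So the value of $y$ is

$$\sum_{k=1}^2\sum_{j\ge1}r(S_{k,j})=\sum_{k=1}^2\sum_{j\ge1}|F_k\cap S_{k,j}|=\sum_{k=1}^2u_k(F_k)=c(I)+\sum_{k=1}^2d_k(F_k\cap Y).$$

The right side is the value of (1) at the incidence vectors of $I$, $F_1\cap Y$ and $F_2\cap Y$. These satisfy (2) because $F_1$ and $F_2$ are forests. By weak duality, both integer solutions are optimal. □

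**Corollary 4.2.** *Let $K=2$. Then $z_{IP}=z_{LP}=z_{LD}$ for all real weights, and the polytope (2) has only 0–1 vertices.*

*Proof.* Let $m$ be a positive integer, and round every weight up to a multiple of $1/m$. This raises the integer optimum by at most $(n+2q)/m$. After scaling by $m$, Theorem 4.1 gives a dual solution for the rounded weights of value at most $z_{IP}+(n+2q)/m$. This solution is also feasible for the original weights. Letting $m\to\infty$ gives $z_{LD}\le z_{IP}$.

Each vertex is the unique maximizer of some linear objective, so $z_{IP}=z_{LP}$ forces it to be an integer point. □

**Remark 4.3.** Lemma 2.2 holds in any matroid, with circuits in place of cycles. Moreover, nothing above requires the two scenarios to use the same matroid. With $Y=\emptyset$, the same lines therefore prove Edmonds' theorem that the rank constraints of two matroids, together with nonnegativity, form a TDI system.

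## 5 Three or more scenarios

**Proposition 5.1.** *For every $K\ge3$ there is an instance on four vertices, with integer weights, in which $z_{IP}=4$ and $z_{LP}=z_{LD}=9/2$. Its system (2) is not TDI.*

*Proof.* Take the complete graph on $\{0,1,2,3\}$. Let $X=\{01,02,03\}$, and let $Y$ consist of $f_1=23$, $f_2=13$ and $f_3=12$. Put $c=1$ on $X$ and $d_k(f_k)=1$ for $k=1,2,3$. All other weights are 0. Let $T_k$ be the triangle formed by $f_k$ and the vertex 0.

Each pair of selected first stage edges lies in one triangle $T_k$ and excludes $f_k$ from scenario $k$. The best integer solution with $s$ first stage edges thus has value $s+3-\binom s2$, and $z_{IP}=4$.

Now put $x=1/2$ on $X$ and $z_k(f_k)=1$ for $k=1,2,3$, with all other variables 0. For $k\le3$ and $f_k=ij$, the vector $(x,z_k)$ is the average of the incidence vectors of the forests $\{ij,0i,0k\}$ and $\{ij,0j\}$. For $k>3$ it is the average of those of $X$ and $\emptyset$. So this point satisfies (2), and its value is $9/2$.

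In the dual, put $y_{T_k,k}=y_{\{f_k\},k}=1/2$ for $k=1,2,3$, with all other variables 0. This is feasible and has value $3(1+1/2)=9/2$. Hence $z_{LP}=z_{LD}=9/2$, a value that no integer dual solution can have. □

## 6 Conclusion

With two scenarios, it is enough to split the first stage weights with a total error below 1. The greedy algorithm supplies such a split, and one rounding makes it exact while keeping the level sets tight. The argument is meant as a proof rather than a fast algorithm, since the number of moves in Lemma 3.1 can grow with the size of the weights. By Proposition 5.1, the restriction to two scenarios cannot be removed.
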